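# Spillover mediation in cluster-randomized trials without cross-world independence between mediators: decomposition, a complete identification criterion, and efficient inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cluster-randomized trials, the natural indirect effect is commonly split into a part transmitted by a person's own mediators and a part transmitted by those of other cluster members. Point identification of this split has relied on independence between different people's mediators under different treatments. This condition is untestable, and a shared cluster factor ordinarily violates it. We determine exactly when a split can be identified without it. For a binary mediator and exchangeable individuals, an identified split always exists, and it is unique. It needs only the assumptions used for the natural indirect effect, whatever the intracluster correlation, contagion and interference. For any number of mediators with unknown causal structure, an effect along a pathway can be identified if and only if the outcome regression has a testable symmetry, namely that of a potential game. When this symmetry fails, we bound the remaining ambiguity in smooth models, with a sharp leading constant. We also derive the semiparametric efficiency bound, relate it to a Poisson equation for the Gibbs sampler, and construct a doubly robust estimator that attains it.

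*Keywords:* Cross-world independence, intracluster correlation, multiple mediators, potential games, semiparametric efficiency, spillover mediation effects

## 1 Introduction

Mediation analysis asks how much of a treatment effect is carried by intermediate variables. In a cluster-randomized trial (CRT) the question has a second part, because one person's outcome may respond to the mediators of others. VanderWeele et al. (2013) therefore divided the natural indirect effect (NIE) into an individual and a spillover mediation effect. Cheng and Li (2026) developed the efficiency theory, and Ohnishi and Li (2025) treated two mediators through the exit effects of Xia and Chan (2022). Tong, Cheng and Li (2026), hereafter TCL, extended the decomposition to any number of mediators with unknown causal structure.

These methods use two kinds of cross-world assumption. The first, mediator–outcome ignorability, is the usual condition for identifying the NIE. The second, in its common form, says that a person's mediators under treatment are independent of the neighbors' mediators under control. It does not restrict the observed data, but it is hard to reconcile with the reason CRT data are correlated. A provider or school that influences its members under treatment will ordinarily influence them under control too. Example 1 shows that the resulting formula can report a sizeable spillover effect when treatment changes nobody's mediator.

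Ohnishi, Daniels and Li (2026) address this problem by varying the unknown dependence in a sensitivity analysis. Ham, Cheng and Li (2026) avoid cross-world assumptions by using interventional effects, although effects of that kind need not vanish when no individual has a mediated effect (Miles, 2023). For unclustered data, Levis and Bonvini (2026) bound natural path-specific effects by optimal transport. Absence of interaction has long been known to substitute for cross-world assumptions (Robins, 2003). Beyond that case, to our knowledge, it was not known whether a natural individual–spillover decomposition can be point identified without the second assumption.

We answer this question and make three contributions.

First, we characterize identification completely. If mediators are switched from control to treatment one person at a time, the cross-world terms can cancel across the cluster. They always cancel for a binary mediator and exchangeable individuals (Theorem 1). In general they cancel exactly when the outcome regression satisfies a condition we call *reciprocity*. Among all mean contrasts that are correct when only one mediator responds to treatment, exactly one is identified under reciprocity, and none is identified otherwise (Theorem 2). This result also settles when TCL's exit and interaction effects are identified.

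Second, we quantify what is lost when reciprocity fails. In smooth models the ambiguity is at most the product of a measure of non-reciprocity and the between-cluster variance of the mediators, plus a term of order $1/N$ for clusters of size $N$ (Theorem 3).

Third, we derive the efficient influence function and a doubly robust estimator (Theorems 4–6). Under TCL's Gaussian copula with small intracluster correlation, the density-weighted part of the efficiency bound for the individual effect is a small fraction of that for the NIE.

Several ingredients are borrowed. Crediting sequential changes goes back to Shapley (1953), and Singal and Michailidis (2024) use it for attribution in a given structural model. Potentials are due to Rosenthal (1973), and their characterization by four-cycles is due to Monderer and Shapley (1996); see also Sandholm (2001) and Candogan et al. (2011). A similar symmetry governs path independence of consumer surplus (Silberberg, 1972). Hu, Li and Wager (2022) sum own and cross effects to decompose the derivative of a policy effect under Bernoulli assignment. Our contribution is the link between potentials and identification under unrestricted cross-world dependence, and the statistical theory that follows.

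Section 2 fixes notation. Sections 3 and 4 treat one binary mediator and the general case. Section 5 covers failures of reciprocity, Section 6 covers inference, and Section 7 concludes. Proofs are in the Supplementary Material.

## 2 Notation and data structure

We observe $I$ independent clusters distributed as $O=(C,A,M,Y)$. Here $A\in\{0,1\}$ is the treatment, and $C$ contains the cluster size $N\ge2$ and all baseline covariates. Individual $j\in[N]=\{1,\dots,N\}$ has outcome $Y_j$ and mediators $M_j=(M_j^1,\dots,M_j^K)$. We write $M_{-j}$ for the mediators of the other individuals, $M^k$ for mediator $k$ of all individuals, and $M^{-k}$ for the remaining mediators. Each mediator ranges over a finite subset of $\mathbb R$ or an interval, and $\mathcal M$ is the product of these $NK$ ranges. The potential variables are $M(a)$ and $Y_j(a,m)$, with $Y_j(a,m)$ jointly measurable in $m$ and the sample point.

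**Assumption 1 (Design and regularity).**

- (a) $M=M(A)$ and $Y=Y(A,M)$.
- (b) $A\sim\text{Bernoulli}(\pi)$ with known $0<\pi<1$, independently of $C$ and all potential variables.
- (c) $N$ is bounded. Given $C$, the law $P_a$ of $M(a)$ has a positive density $f_a$ on $\mathcal M$.
- (d) The potential outcomes are bounded, and $\eta_j(m)=E\{Y_j(1,m)\mid C\}$ is continuous in $m$.

**Assumption 2 (Mediator–outcome ignorability).** Given $C$, the collection $\{Y_j(a,m)\}_{j,a,m}$ is independent of $\{M(0),M(1)\}$.

These are versions of the two assumptions that TCL use for the NIE. We make no assumption about the joint law of $M(0)$ and $M(1)$. Mediators may therefore share unmeasured causes and may affect one another within and between individuals.

We suppress dependence on $C$ and write $P_ag=\int g\,dP_a$. The function $\eta_j$ is identified as the continuous version of $E(Y_j\mid A=1,M=m,C)$. If $Z\in\mathcal M$ is built from $\{C,M(0),M(1)\}$ and external randomization, Assumption 2 gives

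$$E\{Y_j(1,Z)\mid C\}=E\{\eta_j(Z)\mid C\}.\tag{1}$$

In particular, with bars denoting averages over $j$,

$$\text{NIE}=E\{\bar Y(1,M(1))-\bar Y(1,M(0))\}=E\{(P_1-P_0)\bar\eta\}.$$

An estimand is *identified* at an observed-data law if it has the same value under every full-data law that satisfies Assumptions 1–2 and induces that observed-data law.

## 3 Estimands and nonparametric identification with one binary mediator

We first review the existing estimand. For $0\le r\le N-1$, let $Z_{-j}^{(r)}$ give $r$ randomly chosen neighbors of $j$ their mediators under treatment and the others their mediators under control. Define

$$\tau_r=E\Big[\frac1N\sum_{j=1}^N\big\{Y_j(1,M_j(1),Z^{(r)}_{-j})-Y_j(1,M_j(0),Z^{(r)}_{-j})\big\}\Big].$$

The conventional individual and spillover effects are $\tau_0$ and $\text{NIE}-\tau_0$. They are identified by adding the assumption

$$M_j(1)\perp M_{-j}(0)\mid C.\tag{2}$$

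Suppose that individuals are independent given a nondegenerate cluster factor $U$, and that $E\{M_j(a)\mid U,C\}$ is strictly increasing in $U$ in both arms. Then $M_j(1)$ and $M_l(0)$ are positively correlated for $l\neq j$, so (2) fails.

**Example 1.** Let $N$ be even, let $0<\rho<1$, and let $U=\pm1$ with equal probability. Given $U$, let $M_j(0)=M_j(1)$ be independent Bernoulli variables with mean $(1+U\sqrt\rho)/2$. The intracluster correlation is $\rho$. Let $Y_j(a,m)$ indicate that $m_j$ agrees with the majority of $m_{-j}$.

Treatment does nothing, so every mediation effect is zero. Yet the spillover formula based on (2) equals $(2q_N-1)\sqrt\rho/2$, where $q_N\to1$ is the probability that the neighbors' majority is the value favored by $U$. For $\rho=0.05$ and large clusters, this is a spurious risk difference of $0.11$.

In $\tau_0$, each person is treated as the first in the cluster whose mediator changes. No single sequence of changes has this property. We instead use one sequence for the whole cluster.

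Order the individuals as $j_1,\dots,j_N$. Let $Z^t$ give the first $t$ their mediators under treatment and the rest their mediators under control. Step $t$ may change every outcome. We credit the change in the outcome of $j_t$ to the individual effect, and all other changes to the spillover effect:

$$\begin{aligned}
\text{IME}&=E\Big[\frac1N\sum_{t=1}^N\{Y_{j_t}(1,Z^t)-Y_{j_t}(1,Z^{t-1})\}\Big],\\
\text{SME}&=E\Big[\frac1N\sum_{t=1}^N\sum_{j\ne j_t}\{Y_j(1,Z^t)-Y_j(1,Z^{t-1})\}\Big].
\end{aligned}\tag{3}$$

These are contrasts of natural counterfactuals, and $\text{IME}+\text{SME}=\text{NIE}$. Both vanish if $M(0)=M(1)$, and SME vanishes if outcomes depend only on own mediators. The order may be random and may depend on $\{C,M(0),M(1)\}$. For a uniformly random order and fixed $N$, $\text{IME}=N^{-1}\sum_r\tau_r$.

Now let the mediator be binary, and put $S=\sum_jM_j$ and $s_{-j}=\sum_{l\ne j}m_l$. Consider regressions of the form

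$$\eta_j(m)=m_j\{d(s_{-j})+\beta_j\}+h_j(m_{-j}),\tag{4}$$

where $d$, $\beta_j$ and $h_j$ are unrestricted and may depend on $C$. If individuals in treated clusters are exchangeable given $C$, then $\eta_j(m)=g(m_j,s_{-j})$ for some $g$. In that case (4) holds automatically, with $d(s)=g(1,s)-g(0,s)$ and $\beta_j=0$. The terms $\beta_j$ and $h_j$ also allow individual-level covariates.

**Theorem 1.** *Suppose that Assumptions 1–2 and (4) hold.*

*(a) For every order and every joint law of $\{M(0),M(1)\}$,*

$$\text{IME}=E\Big[\frac1N\Big\{\sum_{s=0}^{N-1}d(s)G(s)+\sum_{j=1}^N\beta_j\,(P_1-P_0)m_j\Big\}\Big],\tag{5}$$

*where $G(s)=\Pr(S>s\mid A=1,C)-\Pr(S>s\mid A=0,C)$. Hence IME and SME are identified.*

*(b) Fix $N$ and weights with $\sum_r\lambda_r=1$. Then $\sum_r\lambda_r\tau_r$ is identified for every regression of the form (4) if and only if $\lambda_r=1/N$ for all $r$.*

Formula (5) weights the own-mediator effect at each level of neighborhood uptake by the net probability that treatment moves the cluster past that level. It returns zero in Example 1. Part (b) shows that the weights cannot be chosen differently. For instance, the average of $\tau_0$ and $\tau_{N-1}$ is not generally identified when $N\ge3$.

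## 4 Generalization to $K$ mediators of any type

Let $\mathcal T=[N]\times[K]$ index the mediator coordinates. A *pathway* is a set $\mathcal R\subseteq\mathcal T\times[N]$, where $(v,j)\in\mathcal R$ stands for the arrow from coordinate $v$ to $Y_j$. The individual pathway contains the arrows from each person's mediators to that person's outcome, and the spillover pathway is its complement. The exit pathway of mediator $k$ contains all arrows leaving the coordinates $(l,k)$, $l\in[N]$. Put

$$u_v(m)=\sum_{j:(v,j)\in\mathcal R}\eta_j(m).$$

As in (3), switch the coordinates in an order $v_1,\dots,v_{NK}$, and credit to $\mathcal R$ the change in $Y_j$ at step $t$ whenever $(v_t,j)\in\mathcal R$. By (1), the resulting *sequential effect* is

$$E\Big[N^{-1}\sum_t\{u_{v_t}(Z^t)-u_{v_t}(Z^{t-1})\}\Big].$$

For a common order, the sequential effects of any partition of the arrows sum to the NIE.

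To obtain a converse that does not depend on this construction, we allow a much larger class of estimands. If treatment changes just one coordinate, the effect carried by each arrow is unambiguous. We require only that this case be handled correctly.

**Definition 1.** An *$\mathcal R$-effect* is an estimand $E[N^{-1}c\{M(0),M(1)\}]$, where $c$ is bounded and continuous on $\mathcal M^2$ and, for every $v$,

$$c(x,y)=u_v(y)-u_v(x)\quad\text{whenever $x$ and $y$ agree outside coordinate $v$}.\tag{6}$$

The function $c$ may depend measurably on $C$ and arbitrarily on the observed-data law.

This class includes every $\tau_r$, every sequential effect with a prespecified order, and TCL's exit, individual and spillover effects, each for its own pathway.

Suppose that $x$ and $y$ agree outside two coordinates $v\ne v'$. Let $x[v]$ be $x$ with coordinate $v$ replaced by $y_v$, and write

$$\Box u=u(y)-u(x[v])-u(x[v'])+u(x).$$

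**Definition 2.** The pathway $\mathcal R$ is *reciprocal* if, almost surely in $C$, $\Box u_v=\Box u_{v'}$ for all such $v,v',x,y$.

For the individual pathway, reciprocity compares two interactions. One is the amount by which $l$'s mediator modifies the effect of $j$'s mediator on $Y_j$. The other is the amount by which $j$'s mediator modifies the effect of $l$'s mediator on $Y_l$. Both are features of the observed regression, so their equality is testable.

**Theorem 2.** *Under Assumptions 1–2, the following are equivalent for any observed-data law and any pathway $\mathcal R$.*

- *(a) Some $\mathcal R$-effect is identified.*
- *(b) $\mathcal R$ is reciprocal.*
- *(c) Almost surely in $C$, there is a function $\Phi$ on $\mathcal M$, called a potential, such that $u_v-\Phi$ does not depend on $m_v$ for any $v$.*

*When these hold, the only identified $\mathcal R$-effect is the one with $c(x,y)=\Phi(y)-\Phi(x)$. Every sequential effect equals it, and its value is*

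$$E\{N^{-1}(P_1-P_0)\Phi\}.\tag{7}$$

Thus identification also removes the arbitrariness of the order. The theorem has a useful consequence for an analyst who evaluates a sequential effect under a working model for the joint law of $M(0)$ and $M(1)$ with the correct margins. The answer is right if either that model or reciprocity holds.

For the individual pathway, condition (c) reads

$$\eta_j(m)=\Phi(m)+h_j(m_{-j}),\qquad j\in[N].\tag{8}$$

We then call $\eta$ reciprocal. The spillover pathway is reciprocal under the same condition, with potential $\sum_j\eta_j-\Phi$. Functions of the form (8) make up a linear space, which contains the following:

1. Additive terms $a_j(m_j)+h_j(m_{-j})$, with potential $\sum_ja_j(m_j)$.
2. Any function of $m$ that is common to all members of the cluster.
3. Pairwise terms $\sum_{l\ne j}b_{jl}(m_j,m_l)$ with $b_{jl}(s,t)=b_{lj}(t,s)$. The potential is $\sum_{j<l}b_{jl}$. An example is the product of a continuous mediator and its neighbor mean.
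4. Terms $g\{\xi(m_j),\sum_{l\ne j}\xi(m_l)\}$ for any $g$ and any binary feature $\xi$, by the argument for Theorem 1. Integrating over threshold features gives continuous examples, such as relative deprivation $\sum_l(m_l-m_j)_+$.

The next result shows that neither monotonicity nor a still wider class of estimands removes the need for reciprocity. It also shows why the binary case is special.

**Proposition 1.** *Fix $N$, and suppose there are no covariates and the mediators take finitely many values.*

*(a) If $\mathcal R$ is not reciprocal for $\eta$, there are two observationally equivalent full-data laws with regression $\eta$ that satisfy Assumptions 1–2 and have different effects along $\mathcal R$. In both, $M(1)\ge M(0)$ and at most one coordinate responds to treatment.*

*(b) Every exchangeable regression is reciprocal if and only if $M_j$ takes at most two values.*

We now apply Theorem 2 to TCL's estimands. For nonempty $\mathcal J\subseteq[K]$, their interaction effect is

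$$\text{INT}_{\mathcal J}=\sum_{\mathcal J'\subseteq\mathcal J}(-1)^{|\mathcal J'|}E\,\bar Y\{1,M^{\mathcal J'}(0),M^{[K]\setminus\mathcal J'}(1)\}.$$

Their exit effect is $\text{EIE}_k=\text{INT}_{\{k\}}$. Its individual component $\text{EIME}_k$ is $\tau_0$ computed for mediator $k$ alone, with $M^{-k}$ held at $M^{-k}(1)$.

**Corollary 1.** *Under Assumptions 1–2, the following hold, with each condition understood almost surely in $C$.*

*(a) $\text{EIE}_k$ is identified if and only if $\bar\eta$ is the sum of a function of $m^k$ and a function of $m^{-k}$.*

*(b) For $|\mathcal J|\ge2$, $\text{INT}_{\mathcal J}$ is identified if and only if the corresponding contrast of $\bar\eta$ vanishes identically. It is then zero.*

*(c) $\text{EIME}_k$ is identified if and only if each $\eta_j$ is the sum of a function of $m_j^k$ and a function of the other coordinates.*

The existing estimands are therefore identified only when the relevant interaction is absent. The sequential effects tolerate interactions of any strength, provided they are reciprocal.

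**Remark 1.** Suppose one accepts $M^{\mathcal J'}(0)\perp M^{[K]\setminus\mathcal J'}(1)\mid C$ for $\mathcal J'\subseteq\mathcal J$, which identifies $\text{INT}_{\mathcal J}$. Fix $k\in\mathcal J$, and suppose that some $\Phi_k$ makes $\eta_j-\Phi_k$ free of $m_j^k$ for every $j$. Switching mediator $k$ one person at a time then telescopes. The individual component of $\text{INT}_{\mathcal J}$ is given by the formula for $\text{INT}_{\mathcal J}$ with $\Phi_k/N$ in place of $\bar\eta$. TCL's further independence assumption between individuals is not needed.

**Remark 2.** The individual effect is also insensitive to additive cluster-level confounding. Start from outcomes that satisfy Assumption 2 and (8), and add to each a common unmeasured term $U$ that is arbitrarily related to the mediators. The true effects do not change. Every regression, and hence the potential, gains the term $\Psi(m)=E\{U\mid M(1)=m,C\}$. Given $C$, the formula for the NIE has bias $(P_1-P_0)\Psi$, while (7) has exactly $1/N$ times that bias.

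## 5 Partial identification when reciprocity fails

Consider regressions of the form

$$\eta_j(m)=\eta_j^\circ(m)+\xi_j(m_j)^\top b\Big\{N^{-1}\sum_{l\ne j}\xi_l(m_l)\Big\}.\tag{9}$$

Here $\eta^\circ$ is bounded and reciprocal, with potential $\Phi^\circ$. The continuous features $\xi_j$ take values in the closed unit ball of $\mathbb R^q$, and $b$ is a twice continuously differentiable vector field on that ball. All may depend on $C$. The model thus allows nonlinear interactions among own mediators, neighbors' mediators and individual covariates.

Let $\Omega=\nabla b-\nabla b^\top$. Using operator norms and suprema over the ball, put

$$\kappa=\tfrac12\sup\|\Omega\|+\tfrac13\sup\|\nabla\Omega\|,\qquad B=2\sup\|\nabla b\|+\sup\|\nabla^2b\|.$$

Let $\bar\xi(m)=N^{-1}\sum_j\xi_j(m_j)$, $z_a=P_a\bar\xi$ and $\omega_a^2=P_a|\bar\xi-z_a|^2$. Finally, let

$$F(s,s')=\int_0^1b\{s+t(s'-s)\}^\top(s'-s)\,dt.$$

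**Theorem 3.** *Suppose that Assumptions 1–2 and (9) hold, and define IME by a uniformly random order of individuals.*

*(a) For every joint law of $\{M(0),M(1)\}$,*

$$|\text{IME}-\psi^\dagger|\le E(\kappa\,\omega_0\omega_1+B/N),$$

*where $\psi^\dagger$ is the observed-data quantity*

$$\psi^\dagger=E\{N^{-1}(P_1-P_0)\Phi^\circ+P_0F(\bar\xi,z_1)+P_1F(z_0,\bar\xi)-F(z_0,z_1)\}.$$

*(b) The leading term cannot be improved, even by changing the weights. Fix $N$, omit covariates, and take $m_j\in[-\tfrac12,\tfrac12]^2$, $\xi_j(m_j)=m_j$, $\eta^\circ=0$ and $b(s)=\kappa Rs$, where $R$ is a quarter turn. Let $P_0=P_1$ be invariant under applying $R$ to all individuals. Then every $\sum_r\lambda_r\tau_r$ with $\sum_r\lambda_r=1$ takes both values $\pm\kappa(\omega_0\omega_1-\epsilon)$ on observationally equivalent laws, for some $0\le\epsilon\le1/(2N)$.*

For exchangeable individuals whose features have intracluster correlation at most $\rho\geq0$, we have $\omega_a^2\le\rho+1/N$. The ambiguity is then at most $\kappa\rho+O(1/N)$, and only the antisymmetric part of the interaction enters $\kappa$. If $b$ is a gradient, which is automatic for $q=1$, the ambiguity is $O(1/N)$ at any level of correlation.

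## 6 Semiparametric efficient estimation and inference

We now assume (8) and estimate $\psi=\text{IME}$. The spillover effect follows by subtraction from the NIE. Apart from Assumption 1, reciprocity is the only restriction on the observed-data law.

Let $\ell=1-f_0/f_1$, $\Phi_a=P_a\Phi$ and $\Sigma=\text{Var}(Y\mid A=1,M,C)$. We assume that the eigenvalues of $\Sigma$ are bounded away from zero. Write $E_1$ for expectation given $A=1$, $\|\cdot\|_2$ for the corresponding $L^2$ norm, and $\Pi_jg=E_1(g\mid M_{-j},C)$.

Let $\mathcal A$ be the set of square-integrable weight vectors $\alpha(M,C)\in\mathbb R^N$ that satisfy

$$\sum_j\alpha_j=\ell,\qquad \Pi_j\alpha_j=0\quad(j\in[N]).\tag{10}$$

The second condition removes the terms $h_j$ in (8). Hence, for any reciprocal $\eta$ with potential $\Phi$,

$$P_1(\alpha^\top\eta)=(P_1-P_0)\Phi.\tag{11}$$

**Theorem 4.** *The parameter $\psi$ is pathwise differentiable if and only if $\mathcal A$ is nonempty. For each $\alpha\in\mathcal A$, an influence function is $\phi_\alpha-\psi$, where*

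$$\phi_\alpha=\frac1N\Big[\frac A\pi\{\alpha^\top(Y-\eta)+\Phi-\Phi_1\}-\frac{1-A}{1-\pi}(\Phi-\Phi_0)+\Phi_1-\Phi_0\Big].\tag{12}$$

*The efficient influence function uses the unique $\alpha^*\in\mathcal A$ that minimizes $E_1(N^{-2}\alpha^\top\Sigma\alpha)$.*

One can view $f_1\alpha$ as a flow on $\mathcal M$ that carries $P_0$ to $P_1$ by changing one individual at a time. Efficiency selects the flow of least energy, as in Thomson's principle (Doyle and Snell, 1984).

Mediator densities enter (12) as weights only through the residual term $A\alpha^\top(Y-\eta)/(\pi N)$. Let $V_{\text{IME}}$ be its variance given $C$ at $\alpha^*$, and let $V_{\text{NIE}}$ be the corresponding quantity for the NIE. Define

$$\mathcal L=\sum_j(\mathrm{Id}-\Pi_j).$$

The operator $-\mathcal L$ generates the Gibbs sampler that resamples one individual's mediators under $P_1$. Its spectral gap $\gamma$ is the infimum of $P_1(g\mathcal Lg)/P_1g^2$ over nonzero $g\in L^2(P_1)$ with $P_1g=0$.

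**Theorem 5.** *(a) Suppose that the mediator is binary, individuals are exchangeable given $C$ in each arm, and $p_1(s)=\Pr(S=s\mid A=1,C)$ is bounded away from zero. Then, with $0/0=0$,*

$$\alpha_j^*=\frac1{p_1(S)}\Big\{\frac{M_jG(S-1)}{S}-\frac{(1-M_j)G(S)}{N-S}\Big\}.$$

*(b) For general mediators, suppose that $\Sigma=\sigma^2\{(1-\rho_Y)\mathrm{Id}+\rho_Y\mathbf 1\mathbf 1^\top\}$, where $\sigma^2$ and $\rho_Y\ge0$ depend only on $C$. Suppose also that $\chi^2=P_1\ell^2$ has finite mean and that $\gamma$ is bounded away from zero. Then $\alpha_j^*=(\mathrm{Id}-\Pi_j)\mathcal L^{-1}\ell$, and*

$$V_{\text{IME}}=\frac{\sigma^2}{\pi N^2}\{(1-\rho_Y)P_1(\ell\mathcal L^{-1}\ell)+\rho_Y\chi^2\},\qquad V_{\text{NIE}}=\frac{\sigma^2}{\pi N}\{1+(N-1)\rho_Y\}\chi^2.$$

*(c) Suppose that $P_1$ has arbitrary continuous or discrete margins and a Gaussian copula with within-individual correlation matrix $Q_0\succ0$ and between-individual correlation matrix $Q_1$. If $0\preceq Q_1\preceq\rho_MQ_0$ for a constant $0\le\rho_M<1$, then $\gamma\ge(1-\rho_M)/\{1+(N-2)\rho_M\}$. Under the other conditions of (b),*

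$$V_{\text{IME}}\le\frac{1+(N-2)\rho_M}{N(1-\rho_M)\{1+(N-1)\rho_Y\}}\;V_{\text{NIE}}.$$

The weights in (a) involve only the distribution of a count. The factor in (c) does not depend on $K$ or on the margins, and it is below $0.13$ when $N=8$ and $\rho_M=\rho_Y=0.05$. This is a relative comparison: poor overlap makes both variances large.

For estimation, split the clusters into a fixed number of folds of comparable size. Outside each fold, fit a reciprocal regression $\hat\eta$ with potential $\hat\Phi$, weights $\hat\alpha$, and functions $\hat\Phi_0,\hat\Phi_1$ of $C$. Substitute them into (12) to obtain $\hat\phi$, and let $\hat\psi$ be the average of the held-out values of $\hat\phi$ (Chernozhukov et al., 2018).

**Theorem 6.** *Suppose that $\hat\eta,\hat\Phi,\hat\Phi_0,\hat\Phi_1$ are uniformly bounded and $\hat\alpha$ is square-integrable. For every $\alpha\in\mathcal A$, conditionally on the training sample,*

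$$E\hat\phi-\psi=-E_1\{N^{-1}(\hat\alpha-\alpha)^\top(\hat\eta-\eta)\}.\tag{13}$$

*Suppose further that the fitted functions converge in $L^2$, in probability, to $(\eta,\Phi,\Phi_0,\Phi_1,\alpha)$, and that $\|\hat\alpha-\alpha\|_2\|\hat\eta-\eta\|_2=o_p(I^{-1/2})$. Then*

$$\sqrt I(\hat\psi-\psi)\rightsquigarrow\mathcal N\{0,\text{Var}(\phi_\alpha)\}.$$

*The sample variance of the held-out values consistently estimates $\text{Var}(\phi_\alpha)$, and $\hat\psi$ is efficient if $\alpha=\alpha^*$.*

By (13), the estimating function is unbiased if either the outcome regression or the weights are correct. In particular, a correct outcome regression suffices without any correct model for the mediators. TCL's robustness result for their spillover functional requires a correct mediator density even when the outcome regression is correct.

## 7 Conclusion

Under the assumptions that identify the NIE, reciprocity of the outcome regression is necessary and sufficient for an identified individual–spillover decomposition. The decomposition is then unique. For a binary mediator and exchangeable individuals, reciprocity holds automatically. In other settings it replaces an untestable condition on counterfactual mediators with a condition that the data can refute.

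There are three limitations. Assumption 2 is still a cross-world assumption. The identified effect generally differs from $\tau_0$ when own and neighbor mediators interact, a change that Corollary 1 shows to be unavoidable. With several mediators, or with individual covariates that modify this interaction, reciprocity is a real restriction, and Theorem 3 then gives only bounds. Our results are theoretical. The finite-sample behavior of the estimator and of tests of reciprocity remains to be studied.

# Supplementary Material

## S1 Summary

We prove Theorem 2 first, since the other identification results use it. We then prove Theorems 3–6. Calculations are conditional on $C$ unless an outer expectation is shown.

## S2 Proofs of technical results

### S2.1 Proof of Theorem 2

We first note that every coupling of $P_0$ and $P_1$ is compatible with the data. Start from any compatible full-data law. Replace the conditional law of $\{M(0),M(1)\}$ by the new coupling, and keep the potential outcomes conditionally independent of it with their original law. Assumptions 1–2 still hold, and the observed-data law is unchanged.

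**(a) implies (c).** Let $c$ define an identified $\mathcal R$-effect. Fix a value $n$ of $N$ and a countable base of nonempty open subsets of $\mathcal M$. For sets $U,U',W,W'$ in this base, put

$$h=P_0(U')1_U-P_0(U)1_{U'},\qquad h'=P_1(W')1_W-P_1(W)1_{W'}.$$

Then $|h|,|h'|\le1$ and $P_0h=P_1h'=0$. Let

$$D=\iint c(x,y)h(x)h'(y)\,dP_0(x)\,dP_1(y).$$

The density $\{1+\text{sign}(D)h(x)h'(y)\}f_0(x)f_1(y)$ is a coupling. Use it on $\{N=n\}$ and use the independent coupling elsewhere. The effect then exceeds its value under the independent coupling by $E(1_{\{N=n\}}|D|)/n$. Identification forces $D=0$ almost surely, simultaneously for all the countably many choices.

Divide $D$ by the positive number $P_0(U)P_0(U')P_1(W)P_1(W')$, and shrink the four sets to points $x,x',y,y'$. By continuity,

$$c(x,y)-c(x',y)-c(x,y')+c(x',y')=0.$$

Fix $m^0\in\mathcal M$ and set $x'=y'=m^0$. Since $c(m,m)=0$ by (6), we obtain $c(x,y)=c(m^0,y)+c(x,m^0)$. Taking $y=x$ gives $c(x,m^0)=-c(m^0,x)$. Hence

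$$c(x,y)=\Phi(y)-\Phi(x),\qquad \Phi=c(m^0,\cdot).\tag{S1}$$

Comparing (S1) with (6) shows that $u_v-\Phi$ is free of $m_v$.

**(c) implies (a), and the final claims.** Each sequential sum telescopes:

$$\sum_t\{u_{v_t}(Z^t)-u_{v_t}(Z^{t-1})\}=\sum_t\{\Phi(Z^t)-\Phi(Z^{t-1})\}=\Phi\{M(1)\}-\Phi\{M(0)\}.$$

Applied to a fixed order and arbitrary endpoints, this identity shows that $\Phi(y)-\Phi(x)$ is bounded, continuous and measurable in $C$. It satisfies (6), and the corresponding effect is (7) under every coupling. Two potentials differ by a function that is free of every coordinate, and hence by a constant. So (7) depends only on the observed-data law. Uniqueness follows from (S1).

**(b) is equivalent to (c).** This is the characterization of Monderer and Shapley (1996), and we include the short argument. Under (c), $\Box u_v=\Box\Phi=\Box u_{v'}$.

Conversely, consider the sequential sum from $m^0$ to $m$. Exchanging two adjacent coordinates $v,v'$ in the order changes it by $\pm(\Box u_v-\Box u_{v'})$. Under (b), the sum therefore does not depend on the order. Call it $\Phi(m)$. Placing $v$ last shows that $\Phi(m)-u_v(m)$ is free of $m_v$. ∎

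### S2.2 Proof of Theorem 1

Put

$$\Phi(m)=\sum_{0\le s<\sum_jm_j}d(s)+\sum_j\beta_jm_j.$$

Changing $m_j$ from 0 to 1 increases both $\Phi$ and $\eta_j$ by $d(s_{-j})+\beta_j$. So $\Phi$ is a potential for the individual pathway, and (7) becomes (5). This proves (a), and with it the sufficiency in (b).

For necessity, note that $\sum_r\lambda_r\tau_r$ satisfies Definition 1 for the individual pathway. If it is identified, its function $c$ satisfies (S1). Take $\eta_j(m)=m_j1\{s_{-j}=r\}$, $x=(0,\dots,0)$ and $y=(1,\dots,1)$. Then $c(x,y)=N\lambda_r$, while $\Phi(y)-\Phi(x)=1$. Hence $\lambda_r=1/N$. ∎

### S2.3 Proof of Proposition 1

(a) Choose $v,v',x,y$ with $\Box u_v\ne\Box u_{v'}$. Exchanging the two values of a coordinate only changes the sign of $\Box$, so we may take $x\le y$. Let $W$ be uniform on $\mathcal M$. Under the first law, let $\{M(0),M(1)\}$ equal each of

$$(x,x[v]),\quad(x[v],y),\quad(x[v'],x[v']),\quad(W,W)$$

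with probability $1/4$. Under the second law, exchange the roles of $v$ and $v'$. In both, generate the potential outcomes from the same law with mean $\eta$, independently of the mediators.

The two laws have the same margins $P_0$ and $P_1$, both with full support. They are monotone and change at most one coordinate. Their effects along $\mathcal R$ differ by $|\Box u_v-\Box u_{v'}|/(4N)>0$.

(b) The case of two values is covered in Section S2.2. Suppose that $M_j$ has distinct values $s_0,s_1,s_2$, and take

$$\eta_j(m)=1\{m_j=s_1\}\sum_{l\ne j}1\{m_l=s_2\}.$$

Change $m_1$ from $s_0$ to $s_1$ and $m_2$ from $s_0$ to $s_2$. The mixed difference of $\eta_1$ is 1 and that of $\eta_2$ is 0. Under (8), both would equal the mixed difference of $\Phi$. ∎

### S2.4 Proof of Corollary 1

Write $H=\sum_j\eta_j$. In each part, the stated condition makes $c(x,y)$ a difference of a function of $y$ and a function of $x$, which proves sufficiency. We prove necessity.

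(a) Here $c(x,y)=H(y)-H(x^k,y^{-k})$. It satisfies (6) with $u_{(l,k)}=H$ and all other $u_v=0$. If the effect is identified, there is a potential $\Phi$. Then $\Phi$ is free of $m^{-k}$ and $H-\Phi$ is free of $m^k$.

(b) Here $c(x,y)=\sum_{\mathcal J'\subseteq\mathcal J}(-1)^{|\mathcal J'|}H(x^{\mathcal J'},y^{[K]\setminus\mathcal J'})$. If $x$ and $y$ differ in at most one coordinate, then $x^k=y^k$ for some $k\in\mathcal J$, and the terms cancel in pairs. So $c$ satisfies (6) for the empty pathway, whose potential is constant. Identification and (S1) force $c\equiv0$.

(c) Here (6) holds with $u_{(j,k)}=\eta_j$ and all other $u_v=0$. If the effect is identified, there is a potential $\Phi(m^k)$ with $\eta_j-\Phi$ free of $m_j^k$. Equation (S1) becomes

$$\sum_j\{\Phi(y_j^k,x_{-j}^k)-\Phi(x^k)\}=\Phi(y^k)-\Phi(x^k).$$

Fixing $x$ shows that $\Phi$ is additive across individuals. The stated form of $\eta_j$ follows. ∎

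### S2.5 Proof of Theorem 3

(a) By Theorem 2, $\eta^\circ$ contributes $N^{-1}(P_1-P_0)\Phi^\circ$. For the remaining part, condition on $M(0)=x$ and $M(1)=y$. Put

$$\Delta_j=\xi_j(y_j)-\xi_j(x_j),\qquad s_t=(1-t)\bar\xi(x)+t\bar\xi(y).$$

Generate the order from independent uniform switching times, as in Owen (1972). Given that $j$ switches at time $t$, each neighbor has already switched with probability $t$, independently. Let $W_{jt}$ be the resulting argument of $b$ in (9). The contribution to IME is

$$\frac1N\sum_j\Delta_j^\top\int_0^1E\,b(W_{jt})\,dt.\tag{S2}$$

We have $|EW_{jt}-s_t|\le1/N$ and

$$E|W_{jt}-EW_{jt}|^2=\frac{t(1-t)}{N^2}\sum_{l\ne j}|\Delta_l|^2\le\frac1N.$$

Taylor's theorem gives $|E\,b(W_{jt})-b(s_t)|\le B/(2N)$. Since $|\Delta_j|\le2$ and $N^{-1}\sum_j\Delta_j=\bar\xi(y)-\bar\xi(x)$, expression (S2) is within $B/N$ of $F\{\bar\xi(x),\bar\xi(y)\}$.

Next take any $s,s'$ in the ball, and now write $s_t=s+t(s'-s)$. Differentiate $F$ in $s'$ along a unit vector $e'$. Subtracting the integral of $\frac{d}{dt}\{t\,b(s_t)^\top e'\}$, which equals $b(s')^\top e'$, gives

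$$\partial_{e'}F=b(s')^\top e'+\int_0^1t\,(s'-s)^\top\Omega(s_t)e'\,dt.$$

Differentiating in $s$ along a unit vector $e$ then gives

$$\partial_e\partial_{e'}F=\int_0^1\big\{-t\,e^\top\Omega(s_t)e'+t(1-t)(s'-s)^\top(\partial_e\Omega)(s_t)e'\big\}\,dt.$$

Because $|s'-s|\le2$, this is at most $\kappa$ in absolute value. Integrating over the segments from $z_0$ to $s$ and from $z_1$ to $s'$ yields

$$|F(s,s')-F(s,z_1)-F(z_0,s')+F(z_0,z_1)|\le\kappa|s-z_0|\,|s'-z_1|.$$

Set $s=\bar\xi\{M(0)\}$ and $s'=\bar\xi\{M(1)\}$. By the Cauchy–Schwarz inequality, the conditional mean of the right side is at most $\kappa\omega_0\omega_1$. Averaging over $C$ proves (a).

(b) Since $R^\top=-R$, we have $\Omega=2\kappa R$, so this $\kappa$ agrees with its general definition. With $t=r/(N-1)$, the conditional value of $\tau_r$ is

$$\frac\kappa{N^2}\sum_{j\ne l}(y_j-x_j)^\top R\{ty_l+(1-t)x_l\}=\frac\kappa{N^2}\sum_{j\ne l}y_j^\top Rx_l,$$

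where the equality uses antisymmetry. This does not depend on $r$.

Both $M_j(1)=RM_j(0)$ and $M_j(1)=-RM_j(0)$ define couplings of $P_0$ and $P_1$. They give the values

$$\pm\kappa N^{-2}\sum_{j\ne l}E\{M_j(0)^\top M_l(0)\}.$$

Invariance implies $z_0=0$. These values therefore equal $\pm\kappa(\omega_0\omega_1-\epsilon)$, with $\epsilon=N^{-2}\sum_jE|M_j(0)|^2\le1/(2N)$. ∎

### S2.6 Proof of Theorem 4

We use the standard projection argument for restricted regressions (Chamberlain, 1992). Let $\mathcal G$ be the space of bounded reciprocal vector functions $g(m,C)$ that are continuous in $m$. Write $\Phi_g$ for the potential of $g$, normalized to vanish at $m^0$.

The space $\mathcal G$ is spanned by the functions $\Phi\mathbf 1$ and by the functions whose only nonzero entry is some $h_j(m_{-j},C)$ in position $j$. Bounded continuous functions are dense in $L^2$, so the orthogonal complement under $E_1$ is

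$$\mathcal G^\perp=\Big\{\zeta:\ \sum_j\zeta_j=0,\ \ \Pi_j\zeta_j=0\text{ for all }j\Big\}.$$

When $\mathcal A$ is nonempty, it is a translate of $\mathcal G^\perp$.

Factor the observed law into the laws of $C$, of $M$ given $(A,C)$, and of $Y$ given $(A,M,C)$. We use submodels that multiply a factor by $1+ts$, where $s$ is bounded and has conditional mean zero. All such scores are allowed except for the treated-arm outcome law. There $\eta$ becomes $\eta+tg$ with $g=E_1(sY\mid M,C)$, and we require $g\in\mathcal G$. Every $g\in\mathcal G$ arises in this way, from the bounded score

$$s_g=A\,g^\top\Sigma^{-1}(Y-\eta).$$

Let $\alpha\in\mathcal A$. The derivatives of $\psi$ are as follows.

- Along a score $s$ for $C$, the derivative is $E\{N^{-1}(\Phi_1-\Phi_0)s\}$.
- Along mediator scores $s_0,s_1$ in the two arms, it is $E[N^{-1}\{P_1(\Phi s_1)-P_0(\Phi s_0)\}]$.
- Along a control-arm outcome score, it is zero.
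- Along a treated-arm outcome score, it is $E\{N^{-1}(P_1-P_0)\Phi_g\}$, which equals $E_1(N^{-1}\alpha^\top g)$ by (11).

In each case the derivative equals $E\{(\phi_\alpha-\psi)s\}$. So $\phi_\alpha-\psi$ is an influence function.

All of its terms other than the residual term lie in unrestricted parts of the tangent space. The residual term is $s_g$ with $g=\Sigma\alpha/(\pi N)$. Hence $\phi_\alpha-\psi$ lies in the tangent space, and is efficient, whenever

$$\Sigma\alpha\perp\mathcal G^\perp,\quad\text{that is,}\quad\Sigma\alpha\in\overline{\mathcal G}.\tag{S3}$$

Here we use that $\mathcal G$ and $\mathcal G^\perp$ are stable under multiplication by bounded functions of $C$.

The quadratic form $E_1(N^{-2}\alpha^\top\Sigma\alpha)$ is equivalent to $\|\alpha\|_2^2$. It therefore has a unique minimizer on the closed affine set $\mathcal A$, and (S3) is exactly its first-order condition.

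Conversely, suppose that $\psi$ is pathwise differentiable. Then $g\mapsto E_1(N^{-1}\ell\Phi_g)$ is bounded on $\mathcal G$ by a constant times $\|s_g\|_2$, and hence by a constant times $\|g\|_2$. By the Riesz representation theorem, it equals $E_1(N^{-1}\alpha^\top g)$ for some square-integrable $\alpha$. Testing against the two spanning families of $\mathcal G$ gives the two conditions in (10). ∎

### S2.7 Proof of Theorem 5

(a) Let $\alpha$ be the displayed vector. Define $p_0$ like $p_1$, and note that $G(-1)=G(N)=0$. By exchangeability, $f_a(m)=p_a(s)/\binom Ns$ when $\sum_jm_j=s$. Therefore

$$\sum_j\alpha_j=\frac{G(S-1)-G(S)}{p_1(S)}=1-\frac{p_0(S)}{p_1(S)}=\ell.$$

Given $s_{-j}=s$, summing $f_1\alpha_j$ over $m_j$ gives

$$\frac{G(s)}{(s+1)\binom N{s+1}}-\frac{G(s)}{(N-s)\binom Ns}=0.$$

So $\alpha\in\mathcal A$. By exchangeability, the $j$th entry of $\Sigma\alpha$ is a function of $(m_j,s_{-j})$ that is the same for all $j$. By Section S2.2, $\Sigma\alpha$ is reciprocal, so (S3) holds.

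(b) On the mean-zero subspace of $L^2(P_1)$, the operator $\mathcal L$ is self-adjoint with spectrum in $[\gamma,N]$. Put $w=\mathcal L^{-1}\ell$ and $\alpha_j=w-\Pi_jw$. Then (10) holds, and

$$P_1|\alpha|^2=P_1(w\mathcal Lw)=P_1(\ell\mathcal L^{-1}\ell)\le\chi^2/\gamma.\tag{S4}$$

Hence $\alpha\in\mathcal A$. The $j$th entry of $\Sigma\alpha$ is

$$\sigma^2\{(1-\rho_Y)w+\rho_Y\ell\}-\sigma^2(1-\rho_Y)\Pi_jw.$$

This is a function common to all $j$ plus a function free of $m_j$, so (S3) holds. The formula for $V_{\text{IME}}$ follows from (S4) and

$$\alpha^\top\Sigma\alpha=\sigma^2\{(1-\rho_Y)|\alpha|^2+\rho_Y\ell^2\}.$$

For the NIE, the derivative calculations of Section S2.6 apply with $\sum_j\eta_j$ in place of $\Phi$ and $\ell\mathbf 1$ in place of $\alpha$. Since $\Sigma\mathbf 1\ell$ is a scalar function times $\mathbf 1$, condition (S3) holds. This gives $V_{\text{NIE}}$.

(c) Reducing a Gaussian Gibbs sampler to its action on linear functions is a known device; see Amit (1996). Let $X_1,\dots,X_N$ be the latent Gaussian vectors, so that $M_j$ is a function of $X_j$. Put

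$$\gamma_*=\frac{1-\rho_M}{1+(N-2)\rho_M}.$$

For any $g(M)$, we have $E\,\text{Var}(g\mid M_{-j})\ge E\,\text{Var}(g\mid X_{-j})$. It therefore suffices to prove that

$$\sum_jE\,\text{Var}(g\mid X_{-j})\ge\gamma_*\text{Var}(g)\tag{S5}$$

for every square-integrable $g(X)$.

Apply the same invertible linear map to each $X_j$, so that $Q_0$ becomes the identity and $Q_1$ becomes diagonal with entries $\rho_k\in[0,\rho_M]$. This leaves the conditioning $\sigma$-fields unchanged and makes the $K$ components independent. For linear $g=\sum_{j,k}a_{jk}X_j^k$,

$$\sum_jE\,\text{Var}(g\mid X_{-j})=\sum_{j,k}a_{jk}^2\,\frac{(1-\rho_k)\{1+(N-1)\rho_k\}}{1+(N-2)\rho_k},$$

while $\text{Var}(g)\le\sum_{j,k}a_{jk}^2\{1+(N-1)\rho_k\}$. This proves (S5) on the space $\mathcal H$ of linear functions. Equivalently, $\sum_j(\mathrm{Id}-T_j)\succeq\gamma_*\mathrm{Id}$ on $\mathcal H$, where $T_j$ projects onto the span of $X_{-j}$.

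The mean-zero square-integrable functions of $X$ form the orthogonal sum of the Wiener chaoses of orders $n\ge1$. The $n$th chaos is isometric to the symmetric part of $\mathcal H^{\otimes n}$, and $E(\cdot\mid X_{-j})$ acts on it as $T_j^{\otimes n}$ (Janson, 1997, Chapter 4). Since $T_j^{\otimes n}\preceq T_j\otimes\mathrm{Id}^{\otimes(n-1)}$,

$$\sum_j(\mathrm{Id}-T_j^{\otimes n})\succeq\Big\{\sum_j(\mathrm{Id}-T_j)\Big\}\otimes\mathrm{Id}^{\otimes(n-1)}\succeq\gamma_*\mathrm{Id}.$$

This proves (S5). Finally, (S4) and $\gamma_*\le1$ give $V_{\text{IME}}\le\sigma^2\chi^2/(\pi N^2\gamma_*)$, which is the stated inequality. ∎

### S2.8 Proof of Theorem 6

Condition on the training sample. By randomization, the terms involving $\hat\Phi_0$ and $\hat\Phi_1$ have total mean zero. Hence

$$E\hat\phi=E_1\{N^{-1}\hat\alpha^\top(\eta-\hat\eta)\}+E\{N^{-1}(P_1-P_0)\hat\Phi\}.$$

The difference $\hat\eta-\eta$ is reciprocal with potential $\hat\Phi-\Phi$. By (11), the last term equals $\psi+E_1\{N^{-1}\alpha^\top(\hat\eta-\eta)\}$. This proves (13). Under the rate condition, the Cauchy–Schwarz inequality shows that the bias is $o_p(I^{-1/2})$.

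Next,

$$\hat\alpha^\top(Y-\hat\eta)-\alpha^\top(Y-\eta)=(\hat\alpha-\alpha)^\top(Y-\hat\eta)+\alpha^\top(\eta-\hat\eta).$$

The first term has $L^2$ norm $o_p(1)$ because $Y-\hat\eta$ is bounded. For any $T>0$, the norm of the second is at most $T\|\hat\eta-\eta\|_2$ plus a constant times $\|\alpha1\{|\alpha|>T\}\|_2$. It is therefore also $o_p(1)$. The other terms of $\hat\phi$ converge by assumption, so $E(\hat\phi-\phi_\alpha)^2=o_p(1)$.

By Chebyshev's inequality conditionally on the training sample, the centered average of $\hat\phi-\phi_\alpha$ over each held-out fold is $o_p(I^{-1/2})$. Summing over folds gives

$$\hat\psi-\psi=\frac1I\sum_{i=1}^I\{\phi_\alpha(O_i)-\psi\}+o_p(I^{-1/2}).$$

The central limit theorem gives the limit law, and Theorem 4 gives efficiency at $\alpha^*$. By the conditional Markov inequality, the held-out mean square of $\hat\phi-\phi_\alpha$ is $o_p(1)$. Together with the law of large numbers, this proves consistency of the sample variance. ∎
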